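\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\poly}{poly}

\title{Optimal Identification of Partially Observed\\ Stochastic Nonlinear Systems in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

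\begin{document}
\maketitle

\begin{abstract}
We study the identification, from one input-output trajectory, of a nonlinear system with $n$ hidden states, $p$ inputs and process noise of level $\sigma$. The system is assumed to be stable and $s$-H\"older smooth. It need not be observable or controllable. For Gaussian noise, or any subgaussian noise with a smooth density, we show that learning the mean response to accuracy $\eps$ takes
\[
\eps^{-2-p/s}\,\max\{\sigma,\eps^{1/s}\}^{-n}
\]
samples, up to a factor $\eps^{-\alpha}$ for arbitrarily small $\alpha>0$. The upper bound comes from a polynomial-time algorithm that uses designed open-loop inputs and returns a bilinear model. The lower bound holds even when the state is observed. The main tool is an efficient method for covering an unknown union of subspaces without any separation assumption. We also show that input design matters for computation. An efficient learner that used i.i.d.\ inputs, even for three-state Hammerstein--Wiener systems, would learn $k$-bit noisy parities in time $2^{O(\sqrt{k\log k})}$.
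\end{abstract}

\section{Introduction}

Many systems that one wants to identify are nonlinear, are disturbed by noise, and have a state that cannot be measured. Bilinear dynamical systems (BLDS) are a common surrogate for them, because Carleman and Koopman liftings trade nonlinearity for dimension \cite{otto}. Sattar, Jedra, Fazel and Dean \cite{sjfd} gave the first finite sample guarantee for a partially observed BLDS. They regress the output on about $(p+1)^L$ products of the last $L$ inputs, and they suggest that designed inputs could avoid this exponential cost (see also \cite{tutorial}). They present their result as a step towards a larger open problem, which is to learn a nonlinear system from partial observations of one trajectory.

When the state is observed, or can be decoded from the observation, much is known about nonlinear systems, including nonparametric rates \cite{mhammedi,ziemann,wangtyagi}. Less is known when it is hidden. Petreczky et al.\ \cite{petreczky} analyze the global minimizer of the prediction error over a parametric class, which is in general a nonconvex problem. Dogariu, Brahmbhatt and Hazan \cite{dogariu} give an efficient one-step predictor for autonomous deterministic systems, with a bound that depends on an observability constant. Regression on a window of past inputs is always available for systems with fading memory \cite{boydchua}, but its dimension grows with the required accuracy.

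In statistics, compositions of smooth functions can be learned at the minimax rate by empirical risk minimization \cite{schmidt}. This does not give an efficient algorithm. It also does not cover process noise, under which past inputs determine only a distribution over states. This paper addresses the following question:
\begin{center}
\emph{How long must a trajectory be to identify a stochastic nonlinear system with hidden state,\\ and is that length enough for an efficient algorithm?}
\end{center}

\noindent\textbf{Contributions:}
\begin{itemize}[leftmargin=*,itemsep=1pt,topsep=2pt]
\item \textbf{The minimax exponent at every noise level:} For smooth process noise of level $\sigma\in[0,1]$, the optimal error after $T$ steps is
\[
\min\big\{T^{-s/(2s+n+p)},\ (T\sigma^n)^{-s/(2s+p)}\big\},
\]
up to an arbitrarily small power of $T$ (Theorems~\ref{thm:main} and~\ref{thm:lower}). Observing the state would not improve the exponent.
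\item \textbf{An efficient algorithm:} This rate is attained by a bilinear model computed in $T^{c_0}$ operations, where $c_0$ is an absolute constant. For arbitrary subgaussian process noise, the algorithm still has a polynomial rate.
\item \textbf{Covering hidden subspaces:} Given points near an unknown union of low-dimensional subspaces, we efficiently find low-dimensional subspaces that cover the points and split each hidden cluster into few pieces (Theorem~\ref{thm:cover}). No incoherence or separation is needed.
\item \textbf{The need for input design:} With i.i.d.\ inputs, no efficient algorithm has a polynomial rate, unless learning parity with noise is far easier than is currently known (Theorem~\ref{thm:lpn}).
\end{itemize}

We build on several known ideas. Representing states by input prefixes comes from automata learning \cite{angluin,beimel}, and noise-tolerant versions exist for sequence models of low rank \cite{kakade,liumoitra}. Our covering method combines correlated sampling \cite{kt} with leverage scores, in the spirit of \cite{wz}. It alternates between dense and spread-out cases, as data-dependent hashing does \cite{ar}. We also use greedy approximation \cite{bcdd}, median-of-means tournaments \cite{lm}, a determinant potential \cite{abbasi}, hyperinterpolation \cite{sloan}, and Levin's strategy of spending equal effort at all accuracies \cite{goldreich}.

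We state the problem in \S\ref{sec:prelim} and the algorithm and main theorem in \S\ref{sec:main}. The steps of the analysis are in \S\ref{sec:analysis}, the lower bounds in \S\ref{sec:lower}, and open questions in \S\ref{sec:conclusion}. The appendices contain the proofs.

\medskip
\noindent\textbf{Notations:} $\|\cdot\|$ is the Euclidean or Hilbert norm, $\Pi_V$ is the orthogonal projection onto $V$, and $a\vee b=\max\{a,b\}$. The constants $C,c,\eps_0>0$ may change from line to line. They may depend on $n,p,s,\alpha$, the input set, and the bounds in our assumptions. They do not depend on $\eps$, $\sigma$, the input distribution or the particular system. We always take $\eps\le\eps_0$. A quantity is \emph{negligible} if it is at most $Ce^{-c\log^2(1/\eps)}$.

\section{Preliminaries}\label{sec:prelim}

\subsection{Problem Formulation}

The unknown system is
\begin{equation}\label{eq:sys}
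x_{t+1}=f(x_t,u_t)+\sigma w_t,\qquad y_t=h(x_t,u_t)+z_t,\qquad x_0=0 .
\end{equation}
The state $x_t\in\R^n$ is hidden, and $\sigma\in[0,1]$. The input lies in a compact convex set $\cU\subset\R^p$ with nonempty interior. The output is scalar; several outputs can be treated one at a time from the same experiment.

The noise sequences are i.i.d., mutually independent, and of unknown law. We assume that $z_t$ has mean zero and bounded variance, and that $w_t$ is subgaussian. We call the process noise \emph{smooth} if $w_t$ has a $C^\infty$ density whose derivatives of every order are integrable. Constants may then depend on bounds for these integrals. Nondegenerate Gaussian noise is smooth.

Let $F_k(v_1,\dots,v_k)$ be the expected last output when the inputs $v_1,\dots,v_k$ are applied from the zero state. Our target is the \emph{mean response}
\[
F(\dots,u_{-1},u_0)=\lim_{k\to\infty}F_k(u_{1-k},\dots,u_0).
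\]
Fix any known distribution $\cD$ on $\cU$. The error of a model $\hat F$ is
\[
\|\hat F-F\|_{\cD}=\big(\E(\hat F-F)^2\big)^{1/2},
\]
where the inputs are i.i.d.\ with law $\cD$. Between two BLDS with centered noise and centered isotropic inputs, this is the $\ell_2$ distance between their Markov-like parameters \cite{sjfd}.

\subsection{Smoothness, Stability \& Input Choice}

Let $s\ge1$, $\ell=\lceil s\rceil-1$ and $\Lambda\ge1$. A function is \emph{$(s,\Lambda)$-smooth} if it is $\Lambda$-Lipschitz, its partial derivatives of orders $1,\dots,\ell$ are bounded by $\Lambda$, and those of order $\ell$ are $(s-\ell)$-H\"older with constant $\Lambda$.

\begin{assumption}[Smoothness]\label{ass:smooth}
Let $g$ be $h$ or a coordinate of $f$. For all $x$ and $u$, we have $|g(0,u)|\le\Lambda$, the map $g(\cdot,u)$ is $(s,\Lambda)$-smooth, and the map $g(x,\cdot)$ is $(s,\Lambda(1+\|x\|))$-smooth.
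\end{assumption}

\begin{assumption}[Stability]\label{ass:stable}
There are $\kappa\ge1$ and $\rho\in(0,1)$ such that, for all $k$, all inputs, and all noise values in $\R^n$, the map from the initial state to the state $k$ steps later is $\kappa\rho^k$-Lipschitz.
\end{assumption}

For a BLDS, Assumption~\ref{ass:stable} is the bound on matrix products in the uniform stability condition of \cite{sjfd}. That bound passes from the sphere to the ball by convexity, so the dynamics considered there satisfy both assumptions. So do contractive recurrent networks and stable Hammerstein--Wiener systems with $s$-smooth nonlinearities.

The learner may choose the inputs. Our algorithm draws its whole input sequence in advance. It uses no feedback and never resets the system.

\section{Learning a Bilinear Model}\label{sec:main}

The algorithm has an accuracy parameter $\eps$ and two integer parameters $X,r\ge2$. Think of $X$ as a very small power of $1/\eps$ and of $r$ as a large constant. Set
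\[
L=\lceil\log^2(1/\eps)\rceil,\qquad \gamma=1/L,\qquad \bar\sigma=\sigma\vee\eps^{1/s},\qquad B=\lceil L\bar\sigma^{-n}\rceil .
\]

\paragraph{A finite alphabet:} Partition $\cU$ by a grid of side $\eps^{1/s}$. Let $\omega$ be a probability measure on $J\le C\eps^{-p/s}$ points that has, on each cell, the same moments as $\cD$ up to degree $2\ell$. It exists by Tchakaloff's theorem (Appendix~\ref{app:tools}), and we regard it as given with $\cD$. For the uniform law on a cube, composite Gauss quadrature will do. We call the points of $\omega$ \emph{letters}.

Let $\cI$ be a linear map that sends a function on the letters to an $\omega$-least-squares fit by piecewise polynomials of degree at most $\ell$. Write $\cI g=\sum_v g(v)\psi_v$, where $v$ ranges over the letters.

\paragraph{Hankel rows:} Let $H_k=L^2(\omega^{\otimes k})$, with $H_0=\R$. A prefix $\xi$ of $L-k$ letters defines the \emph{row} $G_k(\xi)=F_L(\xi,\cdot)\in H_k$. Consecutive levels are related by
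\begin{equation}\label{eq:shift}
G_k(\xi)(u,\cdot)=G_{k-1}(\xi u),\qquad \|g\|^2=\sum_u\omega(u)\|g(u,\cdot)\|^2\quad(g\in H_k).
\end{equation}
A \emph{batch of accuracy $a$} for a prefix $\xi$ consists of $X^6\lceil X^7/a^2\rceil$ words $\xi\zeta$ of length $L$, where all letters of the suffixes $\zeta$ are drawn independently from $\omega$. We feed these words to the system one after another and record the last output of each.

\paragraph{The algorithm:} A \emph{library} in $H_k$ is a finite family $\cA$ of vectors, together with a nonempty list $\cV$ of subspaces spanned by members of $\cA$. We use two subroutines, both defined in \S\ref{sec:analysis}. \textsc{Cover} builds $\cV$ from $\cA$. \textsc{Fit} uses a batch and a library to estimate a row by a vector in the span of $\cA$.

Start with $\cA_0=\{1\}$ and $\cV_0=\{\R\}$. For $k=1,\dots,L-1$ in turn:
\begin{enumerate}[itemsep=1pt,topsep=2pt]
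\item For each \emph{scale} $j=0,\dots,j_*=\lceil\log_2(1/\eps)\rceil$, draw $M_j=4^jBX$ independent prefixes from $\omega^{\otimes(L-k)}$.
\item For each such prefix $\xi$ and each letter $u$, collect a batch of accuracy $a_j=2^j\eps$ for $\xi u$. Run \textsc{Fit} with $(\cA_{k-1},\cV_{k-1})$ to obtain $\hat g_u$. Add to $\cA_k$ the vector $d$ defined by $d(u,\cdot)=\hat g_u$ for all $u$.
\item Set $\cV_k=\textsc{Cover}(\cA_k)$.
\end{enumerate}
At level $L$, carry out Step 2 once, for the empty prefix and with accuracy $\eps$.

Let $A_k(u)$ be the matrix whose column $d\in\cA_k$ holds the coefficients of $d(u,\cdot)$ in $\cA_{k-1}$. Extend it to all $u\in\cU$ by $\hat A_k(u)=\sum_v\psi_v(u)A_k(v)$. The algorithm returns
\begin{equation}\label{eq:model}
\hat F(\dots,u_{t-1},u_t)=\hat A_1(u_t)\hat A_2(u_{t-1})\cdots\hat A_L(u_{t-L+1}).
\end{equation}

\begin{theorem}[Learning the mean response]\label{thm:main}
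Suppose Assumptions~\ref{ass:smooth} and~\ref{ass:stable} hold, fix $\alpha>0$, and define
\[
T^\star(\eps,\sigma)=\eps^{-2-p/s}\,(\sigma\vee\eps^{1/s})^{-n}.
\]
For all $\eps\le\eps_0$ and $\sigma\in[0,1]$, the parameters can be chosen so that $\|\hat F-F\|_\cD\le\eps$ with probability at least $1-\eps$, from a single trajectory of length
\begin{enumerate}[label=(\roman*),itemsep=1pt,topsep=2pt]
\item $T\le\eps^{-\alpha}\,T^\star(\eps,\sigma)$, if the process noise is smooth or if $\sigma\le\eps^{1/s}$;
\item $T\le\eps^{-c_0(1+(n+p)/s)}$, for arbitrary subgaussian process noise.
\end{enumerate}
The algorithm uses at most $T^{c_0}$ operations, where $c_0$ is an absolute constant.
\end{theorem}

Operations are counted in exact real arithmetic with square roots. The parameters depend only on $\eps,\alpha,n,s$ and $\sigma$. The theorem is a statement about exponents: our $\eps_0$ is very small, and we do not claim that the algorithm is practical.

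The bound in (i) has two regimes. Noise below the resolution $\eps^{1/s}$ does not change the exponent. Above it, the noise smooths the target, and the hidden state contributes only a factor $\sigma^{-n}$. For fixed $\sigma>0$, the exponent does not depend on $n$.

\begin{remark}[Bilinear realization]
The model \eqref{eq:model} is realized by
\[
\hat x^{(L)}_{t+1}=\hat A_L(u_t),\qquad \hat x^{(k)}_{t+1}=\hat A_k(u_t)\hat x^{(k+1)}_t\ \ (2\le k<L),\qquad \hat y_t=\hat A_1(u_t)\hat x^{(2)}_t .
\]
This system is bilinear in its state and the input features $\psi_v(u_t)$. It has finite memory, so it is stable.
\end{remark}

\section{Sample Complexity Analysis}\label{sec:analysis}

At accuracy $\eps$, the Hankel matrix can have rank of order $B$. An unstructured model of that order has $B^2J$ parameters, while $T^\star$ pays for only about $BJ$. We therefore need more structure than low rank, and an efficient way to find it. We must also avoid losing a constant factor in accuracy at each level, since such losses would multiply.

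\subsection{Geometry of the Hankel Rows}

By stability, the state after a prefix is concentrated in a ball of radius about $\sigma$. On such a ball, smooth noise leaves few degrees of freedom. The rows therefore lie near a union of low-dimensional subspaces.

\begin{proposition}\label{prop:rows}
For each $1\le k<L$ there are at most $B$ subspaces of $H_k$, each of dimension at most $K$, such that every row $G_k(\xi)$ is within $\eps$ of one of them. One may take $K=C(L\bar\sigma\eps^{-1/s})^n$. If the process noise is smooth, one may instead take $K=C_mL^n\eps^{-n/m}$ for any integer $m\ge1$.
\end{proposition}

The proof is in Appendix~\ref{app:stability}. From now on we assume that $r$ is a constant and that
\begin{equation}\label{eq:X}
(200KL)^{r^2+2}\le X\le\eps^{-C},\qquad 6B\eps^{-2}\le X^{r-1}.
\end{equation}
Then $|\cA_k|\le6BX\eps^{-2}\le X^r$, and $T\le\eps^{-C}$. In particular, a union bound over all the words in the experiment keeps a negligible probability negligible.

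\subsection{Covering Hidden Subspaces}

The learner does not know which rows share a subspace. On input $d_1,\dots,d_M$, the subroutine \textsc{Cover} builds a tree. Each node receives a subspace $V$ and an index set $I$. The root has depth $0$ and receives $\{0\}$ and $\{1,\dots,M\}$.

An index $i$ is deleted from $I$ as soon as $\dist(d_i,V)\le\eps$. For the remaining indices, let $v_i$ be the unit vector along $\Pi_{V^\perp}d_i$, and let
\[
N(j)=\{i\in I:\langle v_i,v_j\rangle^2\ge1/X\}.
\]
These are recomputed whenever $V$ changes. A node at depth $\nu$ does two things.
\begin{enumerate}[itemsep=1pt,topsep=2pt]
\item \emph{Grow.} While some $j\in I$ has $|N(j)|>X^{r-\nu-1}$, add $d_j$ to $V$. Then put $V$ on the output list.
\item \emph{Split.} Draw independent $\pi_j$, $j\in I$, uniformly from $\{1,\dots,M\}$. For $i\in I$, let $j(i)\in I$ maximize $\langle v_i,v_j\rangle^{2r}/\pi_j$. For each value $j$ that occurs, create a child with label $j$, and pass it $V$ and $\{i:j(i)=j\}$.
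\end{enumerate}

\begin{theorem}[Covering hidden subspaces]\label{thm:cover}
Let $M\le X^r$, $A\ge\eps$, and $\|d_i\|\le A$ for all $i$. Then \textsc{Cover} returns at most $(r+1)M$ subspaces, each spanned by at most $(r+1)X(1+2X\log(A/\eps))$ of the $d_i$. Let $S$ be any fixed subspace of dimension at most $K$. With probability at least $1-4rMe^{-L}$, there is a sublist $\cV_S$ of size at most $(200KL)^{r^2}$ such that
\[
\min_{V\in\cV_S}\dist(d_i,V)\le\eps\vee2\sqrt X\,\dist(d_i,S)\qquad\text{for all }i .
\]
\end{theorem}

The key point is that the size of $\cV_S$ does not depend on how many points lie near $S$. The power $2r$ forces each point to choose a label that it correlates with, so the children are small. The numbers $\pi_j$ are shared, so the points near $S$ choose few distinct labels. The proof is in Appendix~\ref{app:cover}.

\subsection{Analysis of the Regression Step}

Theorem~\ref{thm:cover} loses a factor $2\sqrt X$ in accuracy. \textsc{Fit} recovers this loss by greedily enlarging the listed subspaces.

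Let $G$ be the row to be estimated. For a unit vector $\phi$, split the batch into $X^6$ equal groups, and let $\hat m(\phi)$ be the median of the group means of $y\,\phi(\zeta)$. This estimates $\langle G,\phi\rangle$. We estimate a projection of $G$ by applying $\hat m$ to an orthonormal basis, obtained by Gram--Schmidt from the spanning members of $\cA$. \textsc{Fit} has two steps.
\begin{enumerate}[itemsep=1pt,topsep=2pt]
\item \emph{Enlarge.} For each $V\in\cV$, start from $U=V$ and repeat the following $X^5$ times, or until $U$ contains $\cA$. For $d\in\cA$ outside $U$, let $\phi_d$ be the unit vector along $\Pi_{U^\perp}d$. Add to $U$ a vector $d$ that maximizes $|\hat m(\phi_d)|$. The resulting subspaces are the \emph{candidates}.
\item \emph{Select.} For candidates $U,U'$, let $\hat\Delta(U,U')$ be the norm of the estimated projection of $G$ onto $(U+U')\cap U^\perp$. Choose $U$ to minimize $\max_{U'}[\hat\Delta(U,U')-\hat\Delta(U',U)]$, and return the estimated projection of $G$ onto $U$.
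\end{enumerate}
We measure how well a library represents a vector $g$ by
\begin{equation}\label{eq:beta}
\beta(g)=\min_{V\in\cV}\ \inf_{\theta\in\R^{\cA}}\ \Big\|g-\sum_d\theta_dd\Big\|\ \vee\ \frac1X\sum_d|\theta_d|\dist(d,V).
\end{equation}
The function $\beta$ is $1$-Lipschitz, and $\beta(g)\le\|g\|$. A library is \emph{admissible} if $|\cA|\le X^r$ and every listed subspace is spanned by at most $X^3$ members of $\cA$.

\begin{proposition}\label{prop:fit}
Suppose an admissible library and a prefix with row $G$ are determined before a batch of accuracy $a\in[\eps,2]$ is collected. Outside an event of negligible probability, the output $\hat g$ of \textsc{Fit} satisfies
\[
\|\hat g-G\|\le(1+\gamma)\beta(G)+a .
\]
\end{proposition}

\subsection{Analysis of the Error Propagation}

Let $\beta_k$ be the function \eqref{eq:beta} for the library at level $k$. Let $E_k^2$ be the mean of $\beta_k(G_k(\xi))^2$ over a fresh prefix $\xi\sim\omega^{\otimes(L-k)}$. Note that $E_0=0$.

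\begin{proposition}\label{prop:step}
Let $1\le k<L$. Outside an event of negligible probability, if the library at level $k-1$ is admissible, then so is the library at level $k$, and
\[
E_k\le(1+\gamma)^2E_{k-1}+C\eps\sqrt{\log(1/\eps)} .
\]
\end{proposition}

The scales are needed here because some subspaces are visited rarely. Scale $j$ represents all but a fraction $4^{-j}$ of the prefixes, with an added error of order $2^j\eps$. Each scale thus has about the same cost and contributes about the same mean square error. Propositions~\ref{prop:fit} and~\ref{prop:step} are proved in Appendix~\ref{app:main}, together with Theorem~\ref{thm:main}.

\section{Lower Bounds}\label{sec:lower}

In this section $\cU=[0,1]^p$, $\cD$ is uniform, and $z_t\sim\mathcal N(0,1)$. The constants $s,\Lambda,\kappa,\rho$ are arbitrary and fixed.

\begin{theorem}[Statistical lower bound]\label{thm:lower}
Fix any subgaussian law for $w_t$. Let $\eps\le\eps_0$, $\sigma\in[0,1]$ and $T\le c\,T^\star(\eps,\sigma)$. For every learner there is a system satisfying Assumptions~\ref{ass:smooth} and~\ref{ass:stable} on which $\|\hat F-F\|_\cD>\eps$ with probability at least $1/2$. This holds even if the learner knows $f$, observes the state, and chooses its inputs adaptively.
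\end{theorem}

The proof follows the usual argument for active regression \cite{castro}. Our second lower bound concerns i.i.d.\ inputs, which are the design used in \cite{sjfd}.

In \emph{learning parity with noise} (LPN), one receives independent pairs $(a,\tilde b)$. The vector $a\in\{0,1\}^k$ is uniform, and $\tilde b$ is $(-1)^{\langle a,\theta\rangle}$ with its sign flipped independently with probability $1/4$. The task is to find $\theta\in\{0,1\}^k$. The best running time we know of is $2^{O(k/\log k)}$ \cite{bkw}. LPN was used to show hardness for hidden Markov models in \cite{mossel}. Here we must encode it in a smooth contraction of fixed dimension.

\begin{theorem}[Hardness under i.i.d.\ inputs]\label{thm:lpn}
Let $n=3$, $p=1$ and $\sigma=0$. Suppose a learner is given a trajectory driven by i.i.d.\ uniform inputs and runs in time $\poly(1/\eps)$. Suppose that, for every system satisfying Assumptions~\ref{ass:smooth} and~\ref{ass:stable}, it returns with probability at least $2/3$ a model with error at most $\eps$ that can be evaluated in time $\poly(1/\eps)$. Then LPN in dimension $k$ can be solved in time $2^{O(\sqrt{k\log k})}$.
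\end{theorem}

Both proofs are in Appendix~\ref{app:lower}. There we also show that the mean square error in Theorem~\ref{thm:main} cannot be replaced by the worst error over all inputs (Remark~\ref{rem:sup}).

\section{Conclusion and Future Direction}\label{sec:conclusion}

With smooth process noise of any level, a stable nonlinear system with hidden state can be identified in polynomial time, with the same sample exponent as if its state were observed. The learned model is bilinear. Under the hardness of LPN, this is impossible with i.i.d.\ inputs.

Three questions remain. For rough process noise we prove only a polynomial rate, and we do not know whether an efficient algorithm can reach the optimal exponent. We also do not know whether the factor $\eps^{-\alpha}$ can be made polylogarithmic. Finally, feedback control depends on the joint law of the outputs, which the mean response does not determine.

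\appendix

\section{Consequences of Stability}\label{app:stability}

Fix an input sequence, and let $\bar x_t$ be the state it produces without noise. For a nonempty word $\zeta$, let $\Gamma_\zeta(x)$ be the expected last output when $\zeta$ is applied from the state $x$.

\begin{lemma}\label{lem:basic}
The following hold uniformly over inputs and word lengths.
\begin{enumerate}[label=(\alph*),itemsep=1pt,topsep=2pt]
\item $\|\bar x_t\|\le C$ and $\|x_t-\bar x_t\|\le\sigma\kappa\sum_{i<t}\rho^{t-1-i}\|w_i\|$. In particular, $\|x_t\|$ has bounded subgaussian norm.
\item $F$ exists, $|F_k|\le C$, and $|F-F_k|\le C\rho^k$.
\item $\Gamma_\zeta$ is $C$-Lipschitz. For every $x$ there is a polynomial $P$ of degree at most $\ell$, with $P(0)=0$ and coefficients bounded by $C$, such that
\[
|\Gamma_\zeta(x+\delta)-\Gamma_\zeta(x)-P(\delta)|\le C\|\delta\|^s\qquad\text{for all }\delta\in\R^n .
\]
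\end{enumerate}
\end{lemma}

\begin{proof}
(a) Consider the noise-free trajectories started from $0$ at times $i$ and $i+1$. At time $t>i$ they differ by at most $\kappa\rho^{t-1-i}\|f(0,u_i)\|$. Summing over $i<t$ bounds $\bar x_t$. For the second bound, set the noise vectors to zero one at a time.

(b) The bound on $F_k$ follows from (a). Replacing the state $x$ at the start of the last $k$ inputs by $0$ changes the last output by at most $C\rho^k\|x\|$. Take expectations and use (a).

(c) The Lipschitz bound follows from Assumption~\ref{ass:stable}, and it settles the case $s=1$. Let $s>1$. It suffices to treat $\|\delta\|\le1$, since the Lipschitz bound and $\ell<s$ handle larger $\delta$.

Fix the noise. Let $\Delta_i$ be the change of the state after $i$ steps, so that $\Delta_0=\delta$ and $\|\Delta_i\|\le\kappa\rho^i\|\delta\|$. Taylor's formula gives $\Delta_{i+1}=D_i\Delta_i+Q_i(\Delta_i)+O(\|\Delta_i\|^s)$. Here $D_i$ is the Jacobian along the unperturbed trajectory, and $Q_i$ is a polynomial with bounded coefficients whose terms have degrees $2,\dots,\ell$. Hence
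\begin{equation}\label{eq:voc}
\Delta_i=D_{i-1}\cdots D_0\,\delta+\sum_{j<i}D_{i-1}\cdots D_{j+1}\big(Q_j(\Delta_j)+O(\rho^{sj}\|\delta\|^s)\big).
\end{equation}
A product of $k$ consecutive Jacobians has norm at most $\kappa\rho^k$.

We claim that, for $m=0,\dots,\ell$,
\[
\Delta_i=P_i(\delta)+O\big(\rho^i\|\delta\|^{\min\{m+1,s\}}\big),
\]
where $P_i$ has degree at most $m$, no constant term, and coefficients $O(\rho^i)$. For $m=0$, take $P_i=0$. If the claim holds for $m-1$, then $Q_j(\Delta_j)=Q_j(P_j(\delta))+O(\rho^{2j}\|\delta\|^{m+1})$. The polynomial $Q_j\circ P_j$ has coefficients $O(\rho^{2j})$, so dropping its terms of degree above $m$ causes an error of the same order. Substitute this into \eqref{eq:voc}. Since $\sum_{j<i}\rho^{i-j}\rho^{j\min\{2,s\}}=O(\rho^i)$, the claim holds for $m$.

Now insert the case $m=\ell$ into the Taylor expansion of $h$, drop the terms of degree above $\ell$, and take the expectation over the noise.
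\end{proof}

\begin{lemma}\label{lem:extend}
For every $d\in H_L$, we have $\|\cI^{\otimes L}d-F\|_\cD\le\|d-F_L\|_{H_L}+CL\eps$.
\end{lemma}

\begin{proof}
Fix all arguments of $F_L$ except $v_i$. We first show that the resulting function is uniformly within $C\eps$ of a piecewise polynomial of degree at most $\ell$. Let $x$ be the random state at which $v_i$ is applied. The function is $\E h(x,v_i)$ if $i=L$. Otherwise it is $\E\Gamma_\zeta(f(x,v_i)+\sigma w)$, with $\zeta=(v_{i+1},\dots,v_L)$. On each cell, expand $h(x,\cdot)$ or $f(x,\cdot)$ around a point of the cell. In the second case, compose with Lemma~\ref{lem:basic}(c) and drop the terms of degree above $\ell$. The error is at most $C(1+\|x\|)^s\eps$, which has expectation at most $C\eps$.

By the choice of $\omega$, piecewise polynomials of degree at most $\ell$ have the same norm in $L^2(\omega)$ and $L^2(\cD)$. So $\cI:L^2(\omega)\to L^2(\cD)$ is a contraction, and it reproduces these polynomials $\cD$-almost everywhere. Let $\cI_i$ act on the $i$th argument. For all values of the other arguments, $(\cI_i-1)F_L$ then has $L^2(\cD)$ norm at most $C\eps$ in $v_i$. Thus each term of
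\[
\cI^{\otimes L}F_L-F_L=\sum_{i=1}^L\cI_1\cdots\cI_{i-1}(\cI_i-1)F_L
\]
has norm at most $C\eps$. Finally, $\cI^{\otimes L}$ is a contraction, and $|F-F_L|$ is negligible.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rows}]
Let $\Gamma(x)\in H_k$ be the function $\zeta\mapsto\Gamma_\zeta(x)$. Then $\|\Gamma(x)\|\le C(1+\|x\|)$. Let $x_\xi$ and $\bar x_\xi$ be the noisy and noise-free states after $\xi$, so that $G_k(\xi)=\E\Gamma(x_\xi)$.

By Lemma~\ref{lem:basic}(a), the points $\bar x_\xi$ lie in at most $C\bar\sigma^{-n}\le B$ cubes of side $\bar\sigma$. Fix one of them, and let $R$ be the concentric cube of side $L\bar\sigma$. If $\bar x_\xi$ is in the small cube, then $\PP(x_\xi\notin R)$ is negligible by the same lemma. By Cauchy--Schwarz, so is the contribution of this event to $G_k(\xi)$.

Divide $R$ into cubes of side at most $c\eps^{1/s}$, using as few as possible. By Lemma~\ref{lem:basic}(c), on each of them $\Gamma$ is within $\eps/2$ of a polynomial of degree at most $\ell$ with coefficients in $H_k$. Let $S$ be the span of all these coefficients. Then $\dim S\le C(L\bar\sigma\eps^{-1/s})^n$ and $\dist(G_k(\xi),S)\le\eps$.

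Now let the noise be smooth. If $\sigma\le\eps^{1/s}$, the bound just proved is $CL^n$, and we are done. Otherwise write $x_\xi=x'_\xi+\sigma w$, where $w$ is the last noise vector. Then $G_k(\xi)=\E\tilde\Gamma(x'_\xi)$ with $\tilde\Gamma(x)=\E\Gamma(x+\sigma w)$, and $\PP(x'_\xi\notin R)$ is again negligible. Putting one derivative on the Lipschitz function $\Gamma$ and the rest on the density shows that the derivatives of $\tilde\Gamma$ of order $m$ are at most $C_m\sigma^{1-m}$. So Taylor polynomials of degree $m-1$ have error at most $\eps/2$ on cubes of side $c_m\sigma\eps^{1/m}$. The same construction now gives $\dim S\le C_mL^n\eps^{-n/m}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:cover}}\label{app:cover}

\textbf{Step 1) Shape of the tree.} Comparing the label $j(i)$ with the label $i$ gives
\[
\langle v_i,v_{j(i)}\rangle^{2r}\ge\pi_{j(i)}/\pi_i\ge1/M\ge X^{-r}.
\]
So $i\in N(j(i))$. By the stopping rule of \emph{Grow}, a node at depth $\nu$ therefore receives at most $X^{r-\nu}$ indices. At depth $r$, \emph{Grow} empties $I$, because $j\in N(j)$. Hence the depth is at most $r$. Nodes of equal depth receive disjoint nonempty sets, so there are at most $M$ of them.

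\medskip\noindent
\textbf{Step 2) Dimensions.} Each vector added at depth $\nu$ multiplies $\dist(d_i,V)^2$ by at most $1-1/X$ for more than $X^{r-\nu-1}$ indices $i\in I$. This can happen to one index at most $1+2X\log(A/\eps)$ times before it is deleted. So each node adds at most $X(1+2X\log(A/\eps))$ vectors, and a path has at most $r+1$ nodes.

\medskip\noindent
\textbf{Step 3) Leverage scores.} Consider a node just before it splits. Put
\[
Z_i=\sum_{j\in I}\langle v_i,v_j\rangle^{2r}\ge1,\qquad p_{ij}=\langle v_i,v_j\rangle^{2r}/Z_i,\qquad S'=\Pi_{V^\perp}S .
\]
For $v\in S'$, the vector $(\langle v,v_j\rangle^r)_{j\in I}$ is a linear function of $v^{\otimes r}$. These vectors therefore span a subspace of $\R^I$ of dimension at most $K^r$. Let $\lambda_j$ be the diagonal entries of the orthogonal projection onto it. Then $\sum_j\lambda_j\le K^r$, and by Cauchy--Schwarz,
\begin{equation}\label{eq:lev}
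\langle v,v_j\rangle^{2r}\le\lambda_j\sum_{j'\in I}\langle v,v_{j'}\rangle^{2r}\qquad(v\in S').
\end{equation}

Call an index $i$ \emph{active} if $i\in I$ and $\dist(d_i,V)>2\sqrt X\dist(d_i,S)$. For such an index, the vector $\tilde v=\Pi_{V^\perp}\Pi_Sd_i/\dist(d_i,V)$ lies in $S'$ and satisfies $\|\tilde v-v_i\|\le1/(2\sqrt X)$. Minkowski's inequality gives
\[
\Big(\sum_{j\in I}\langle\tilde v,v_j\rangle^{2r}\Big)^{1/2r}\le Z_i^{1/2r}+\frac{M^{1/2r}}{2\sqrt X}\le2Z_i^{1/2r}.
\]
By Step 1 we have $|\langle v_i,v_{j(i)}\rangle|\ge1/\sqrt X$, and so $|\langle v_i,v_{j(i)}\rangle|\le2|\langle\tilde v,v_{j(i)}\rangle|$. Combining these two bounds with \eqref{eq:lev} yields
\begin{equation}\label{eq:dom}
p_{i,j(i)}\le16^r\lambda_{j(i)}\qquad\text{for every active }i .
\end{equation}

\medskip\noindent
\textbf{Step 4) Active indices choose few labels.} For each $i\in I$,
\[
\PP\big(\pi_j>LMp_{ij}\text{ for all }j\in I\big)\le\prod_{j\in I}e^{-Lp_{ij}+1/M}\le e^{1-L}.
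\]
Outside this event, $\pi_{j(i)}\le LMp_{i,j(i)}$, since $j(i)$ maximizes $p_{ij}/\pi_j$. If $i$ is active, then \eqref{eq:dom} shows that its label lies in
\[
\mathcal J=\{j\in I:\pi_j\le16^rLM\lambda_j\}.
\]
The size of $\mathcal J$ is a sum of independent indicators with mean at most $L(16K)^r$. By Chernoff's bound, it exceeds $6L(16K)^r$ with probability at most $e^{-L}$. Over the whole tree there are at most $rM$ splits, involving at most $rM$ indices in total. So the total failure probability is at most $4rMe^{-L}$.

\medskip\noindent
\textbf{Step 5) The sublist.} Let $\cV_S$ consist of the subspaces of the nodes that can be reached from the root using, at each split, a label in that node's set $\mathcal J$. Then
\[
|\cV_S|\le2\big(6L(16K)^r\big)^r\le(200KL)^{r^2}.
\]
Follow an index $i$ from the root to the first node at which it is not active after \emph{Grow}. The subspace $V$ of that node is in $\cV_S$. Either $i$ has been deleted, so that $\dist(d_i,V)\le\eps$, or $\dist(d_i,V)\le2\sqrt X\dist(d_i,S)$. \qed

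\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Proof of Theorem~\ref{thm:main}}

\textbf{Accuracy.} Assume \eqref{eq:X}. The library at level $0$ is admissible, and $(1+\gamma)^{2L}\le e^2$. So Proposition~\ref{prop:step} gives $E_{L-1}\le CL\eps\sqrt{\log(1/\eps)}$, outside an event of negligible probability. By Proposition~\ref{prop:fit} and \eqref{eq:shift}, the vector $d$ computed at level $L$ satisfies $\|d-F_L\|\le(1+\gamma)E_{L-1}+\eps$. The model \eqref{eq:model} equals $\cI^{\otimes L}d$. Lemma~\ref{lem:extend} therefore gives
\begin{equation}\label{eq:final}
\|\hat F-F\|_\cD\le L^2\eps .
\end{equation}

\medskip\noindent
\textbf{Length.} There are $L$ levels, and each word has length $L$. Hence
\[
T\le L^2\sum_{j=0}^{j_*}M_j\,J\,\frac{2X^{13}}{a_j^2}\le X^{15}BJ\eps^{-2}\le CLX^{15}\,T^\star(\eps,\sigma).
\]

\medskip\noindent
\textbf{Parameters.} For (i), take $X=\lceil\eps^{-\alpha/20}\rceil$ and $r=2+\lceil20(2+n/s)/\alpha\rceil$. The second condition in \eqref{eq:X} holds because $B\le2L\eps^{-n/s}$. For smooth noise, the first follows from Proposition~\ref{prop:rows} with any $m>20n(r^2+2)/\alpha$. For arbitrary noise, it holds whenever $\sigma\eps^{-1/s}$ is at most a fixed power of $\log(1/\eps)$, since $K$ is then polylogarithmic.

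For (ii), take $r=2$ and $X=\lceil\eps^{-3-7n/s}\rceil$. Then \eqref{eq:X} holds because $K\le CL^n\eps^{-n/s}$.

In both cases, run the algorithm with $\eps/\log^5(1/\eps)$ in place of $\eps$. The bound \eqref{eq:final} becomes at most $\eps$, and the bound on $T$ grows by a polylogarithmic factor. This gives the stated lengths.

\medskip\noindent
\textbf{Running time.} Vectors of $H_k$ are stored as combinations of members of $\cA_k$. By \eqref{eq:shift}, the Gram matrix $W_k$ of $\cA_k$ satisfies
\[
W_k=\sum_u\omega(u)A_k(u)^\top W_{k-1}A_k(u).
\]
The values of all members of $\cA_k$ at a word form a product of $k$ of the matrices $A_i(u)$. So every inner product and evaluation that \textsc{Cover} and \textsc{Fit} need reduces to linear algebra on matrices of size at most $T$. The numbers of letters, batches, tree nodes, candidates and greedy steps per candidate are all at most $T$. The total cost is thus a fixed polynomial in $T$. \qed

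\subsection{Proof of Proposition~\ref{prop:fit}}

\textbf{Step 1) Inner products.} For each word in the experiment, let $\tilde y$ be the output that the same noise would have produced had the word started from the zero state. If $x$ is the true starting state, then $|y-\tilde y|\le C\rho^L\|x\|$. The inputs do not depend on the noise, so Lemma~\ref{lem:basic}(a) applies. Outside an event of negligible probability, $|y-\tilde y|\le\rho^{L/2}$ for every word.

Conditionally on the past, the pairs $(\zeta,\tilde y)$ in the batch are i.i.d., with $\E[\tilde y\mid\zeta]=G(\zeta)$ and $\E[\tilde y^2\mid\zeta]\le C$. Fix a unit vector $\phi$. By the inequalities of Chebyshev and Markov, a group has both of the following properties with probability at least $3/4$: its mean of $\tilde y\phi(\zeta)$ is within $CaX^{-7/2}$ of $\langle G,\phi\rangle$, and its mean of $|\phi(\zeta)|$ is at most $8$. By Hoeffding's inequality, more than half of the groups have both, except with probability $e^{-X^6/8}$. In that case,
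\begin{equation}\label{eq:mom}
|\hat m(\phi)-\langle G,\phi\rangle|\le CaX^{-7/2}+8\rho^{L/2}\le\eta:=aX^{-3}.
\end{equation}

Each candidate is spanned by at most $2X^5$ members of $\cA$. So every vector passed to $\hat m$ is the last Gram--Schmidt vector of a sequence of at most $4X^5$ members of $\cA$. There are at most $(X^r+1)^{4X^5}$ such sequences. A union bound gives \eqref{eq:mom} for all of them, outside an event of negligible probability. Every estimated projection then has error at most $\eta'=\sqrt{2X^5}\,\eta$.

\medskip\noindent
\textbf{Step 2) Some candidate is good.} Let $b>\beta(G)\vee(4X\eta/\gamma)$. Choose $V$ and $\theta$ with
\[
\Big\|G-\sum_d\theta_dd\Big\|\le b,\qquad \sum_d|\theta_d|\dist(d,V)\le Xb .
\]
Follow the run of \emph{Enlarge} that starts at $V$, and write $g=\Pi_{U^\perp}G$. Initially $\|g\|\le(1+X)b$. At every step $U\supseteq V$, so
\[
\|g\|^2=\Big\langle g,G-\sum_d\theta_dd\Big\rangle+\sum_{d\notin U}\theta_d\dist(d,U)\langle G,\phi_d\rangle\le b\|g\|+Xb\max_{d\notin U}|\langle G,\phi_d\rangle| .
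\]
As long as $\|g\|>(1+\gamma)b$, the maximum is at least $\gamma b/X$. The selected vector then has $|\langle G,\phi_d\rangle|\ge\gamma b/X-2\eta\ge\gamma b/(2X)$, and $\|g\|^2$ falls by at least the square of this amount. That can happen at most $4X^2(1+X)^2L^2<X^5$ times. Letting $b$ decrease to its lower limit, we find that the candidate $U^*$ closest to $G$ satisfies
\[
\dist(G,U^*)\le(1+\gamma)\beta(G)+8XL\eta .
\]

\medskip\noindent
\textbf{Step 3) Selection.} Let $\Delta(U,U')$ be the quantity that $\hat\Delta(U,U')$ estimates. By Pythagoras' theorem,
\begin{equation}\label{eq:pyth}
\dist(G,U)^2=\dist(G,U+U')^2+\Delta(U,U')^2 .
\end{equation}
Thus $\Delta(U^*,U')\le\Delta(U',U^*)$ for all $U'$, and the score of $U^*$ is at most $2\eta'$. The score of the selected candidate $\hat U$ is no larger, so $\Delta(\hat U,U^*)\le\Delta(U^*,\hat U)+4\eta'$. By \eqref{eq:pyth}, $\dist(G,\hat U)\le\dist(G,U^*)+4\eta'$. Therefore
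\[
\|\hat g-G\|\le(1+\gamma)\beta(G)+8XL\eta+5\eta'\le(1+\gamma)\beta(G)+a . \tag*{\qed}
\]

\subsection{Proof of Proposition~\ref{prop:step}}

We first show that a few noisy vectors represent all the points of a subspace that they were sampled from, with almost no increase in error and with controlled coefficients.

\begin{lemma}\label{lem:span}
Let $\dim S\le K$. Consider finitely many $g_i\in S$, vectors $d_i$, and numbers $e_i>0$ with $\|d_i-g_i\|\le e_i$. For an index set $I$, define a quadratic form on $S$ by
\[
q_I(g)=\min_{\theta\in\R^I}\Big\|g-\sum_{i\in I}\theta_id_i\Big\|^2+\gamma\sum_{i\in I}\theta_i^2e_i^2 .
\]
There is a set $I$ such that $q_I(g_i)\le(1+\gamma)^2e_i^2$ for every $i$, and
\[
|I|\le\frac{K\log Y}{\log(1+\gamma)},\qquad\text{where }Y=1+\sum_i\frac{\|d_i\|^2}{\gamma e_i^2}.
\]
\end{lemma}

\begin{proof}
The ridge regression formula gives
\[
q_I(g)=\Big\langle g,\Big(1+\sum_{i\in I}\frac{d_id_i^\top}{\gamma e_i^2}\Big)^{-1}g\Big\rangle .
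\]
So the determinant of $q_I$, in an orthonormal basis of $S$, lies in $[Y^{-K},1]$. Start from $I=\emptyset$, and add any index $i$ that violates the required inequality. The form does not increase anywhere. Taking $\theta_i=1$ and the other coefficients zero shows that its new value at $g_i$ is at most $(1+\gamma)e_i^2$. So the eigenvalues of the new form relative to the old one are at most $1$, and one of them is below $1/(1+\gamma)$. Each step thus divides the determinant by at least $1+\gamma$.
\end{proof}

\noindent\textbf{Step 1) The new vectors.} Condition on the levels below $k$. By Proposition~\ref{prop:rows}, we can assign to each prefix $\xi$ one of at most $B$ subspaces $S(\xi)$, and a point $g(\xi)\in S(\xi)$ within $\eps$ of $G_k(\xi)$. Define
\[
b(\xi)^2=\sum_u\omega(u)\beta_{k-1}(G_{k-1}(\xi u))^2,\qquad e_j(\xi)=(1+\gamma)b(\xi)+2a_j .
\]
Then $b\le C$ and $\E b(\xi)^2=E_{k-1}^2$. These functions do not depend on the prefixes drawn at level $k$.

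We discard events of negligible probability without further comment. By Proposition~\ref{prop:fit} and \eqref{eq:shift}, the vector $d$ built from a prefix $\xi$ at scale $j$ satisfies $\|d-g(\xi)\|\le e_j(\xi)$. In particular $\|d\|\le C$. Theorem~\ref{thm:cover} and \eqref{eq:X} then show that the new library is admissible.

\medskip\noindent
\textbf{Step 2) Groups.} Apply Theorem~\ref{thm:cover} to each hidden subspace, and put $Q=(200KL)^{r^2}$. Fix a scale $j$. Its prefixes $\xi_i$ split into at most $BQ$ groups. The members of a group share the subspace $S=S(\xi_i)$, and they share a subspace $V\in\cV_k$ with $\dist(d_i,V)\le2\sqrt X\,e_j(\xi_i)$.

Apply Lemma~\ref{lem:span} to a group, with $g_i=g(\xi_i)$ and error bounds $e_j(\xi_i)$. Since $Y\le\eps^{-C}$, we get $|I|\le KL^2$. All prefixes of the group lie in the region
\begin{equation}\label{eq:region}
\big\{\xi:\ S(\xi)=S,\ \ q_I(g(\xi))\le(1+\gamma)^2e_j(\xi)^2\big\}.
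\end{equation}
Let $\xi$ be any prefix in this region, sampled or not, and let $\theta$ attain $q_I(g(\xi))$. Then $\|g(\xi)-\sum_i\theta_id_i\|\le(1+\gamma)e_j(\xi)$. By Cauchy--Schwarz and $X\ge4KL^3$,
\[
\sum_{i\in I}|\theta_i|\dist(d_i,V)\le2\sqrt{X|I|/\gamma}\,(1+\gamma)e_j(\xi)\le X(1+\gamma)e_j(\xi).
\]
Hence $\beta_k(g(\xi))\le(1+\gamma)e_j(\xi)$. Since $\beta_k$ is $1$-Lipschitz,
\begin{equation}\label{eq:good}
\beta_k(G_k(\xi))\le(1+\gamma)^2b(\xi)+5a_j .
\end{equation}

\medskip\noindent
\textbf{Step 3) Unseen prefixes.} Consider all regions of the form \eqref{eq:region}, with any of the $B$ subspaces and any quadratic form in place of $q_I$. This class does not depend on the sample. For fixed $S$, the regions are defined by the signs of functions in a vector space of dimension at most $K^2+1$. So on $2M_j$ points, unions of $BQ$ regions have at most
\[
\big(B(2M_j+1)^{K^2+1}\big)^{BQ}\le e^{BQK^2L}\le e^{BX/4}
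\]
traces. We have $4^{-j}M_j=BX$. By the net theorem in Appendix~\ref{app:tools}, every such union that contains all $M_j$ sampled prefixes has probability at least $1-4^{-j}$. This fails with probability at most $2e^{BX/4}2^{-BX/2}$, which is negligible. So \eqref{eq:good} holds for all but a fraction $4^{-j}$ of the prefixes.

\medskip\noindent
\textbf{Step 4) Summing over scales.} Let $Z(\xi)$ be the positive part of $\beta_k(G_k(\xi))-(1+\gamma)^2b(\xi)$. Then $Z\le C$, and $\PP(Z>5a_j)\le4^{-j}$ for every $j\le j_*$. Hence
\[
\E Z^2\le25a_0^2+\sum_{j<j_*}4^{-j}\cdot25a_{j+1}^2+C4^{-j_*}\le C\eps^2\log(1/\eps).
\]
Minkowski's inequality completes the proof. \qed

\section{Proofs of the Lower Bounds}\label{app:lower}

\subsection{Proof of Theorem~\ref{thm:lower}}

Take the shift register $f(x,u)=(u^{(1)},\rho x^{(1)},\dots,\rho x^{(n-1)})$, where superscripts denote coordinates. It satisfies both assumptions. For $t\ge n$ we have $x_t=\bar x_t+\sigma w'$, where $w'$ depends only on the noise and $\E\|w'\|\le C_1$. Under $\cD$, the vector $\bar x_t$ is independent of $u_t$ and has density at least $1$ on $[0,\rho^n]^n$.

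For a small $\mu>0$, put $r_u=C_2\mu^{1/s}$ and $r_x=r_u\vee32C_1\sigma$. Suppose first that $r_x\le\rho^n$. Pack $N\asymp r_x^{-n}r_u^{-p}$ boxes into $[0,\rho^n]^n\times[0,1]^p$, with sides $r_x$ in the state coordinates and $r_u$ in the input coordinates. For each box $R$, rescale a fixed smooth bump to a function $\varphi_R$ with values in $[0,1]$ that is supported inside $R$ and equals $1$ on the concentric box of half the size. For $\theta\in\{\pm1\}^N$, let
\[
h_\theta=\mu\sum_R\theta_R\varphi_R .
\]
Its derivatives of order $i\le\lceil s\rceil$ are at most $C\mu r_u^{-i}$. So Assumption~\ref{ass:smooth} holds when $C_2$ is large.

Call the concentric box of one quarter the size the \emph{core} of $R$. Suppose $(\bar x_t,u_t)$ lies in the core. By Markov's inequality, $\varphi_R(x_t,u_t)=1$ with probability at least $3/4$, and so $\theta_RF_\theta\ge\mu/2$. Each core has probability at least $c/N$. If instead $r_x>\rho^n$, then $\sigma\ge c$. We then use $N\asymp r_u^{-p}$ bumps that depend only on $u$, and the same conclusions hold.

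By the Varshamov--Gilbert bound, there are at least $2^{N/8}$ sign vectors whose responses are pairwise $c_1\mu$ apart in $\|\cdot\|_\cD$. Set $\mu=3\eps/c_1$, so that a model with error at most $\eps$ identifies $\theta$ among them.

Compare the law of all inputs, states and outputs under $h_\theta$ with their law under $h=0$. Only the conditional laws of the outputs differ. By the chain rule, the Kullback--Leibler divergence is at most $T\mu^2/2$ for every input policy. By Fano's inequality, the probability of error is at least $1/2$ when $T\le cN/\mu^2$. In both cases $N/\mu^2\asymp T^\star(\eps,\sigma)$. \qed

\subsection{Proof of Theorem~\ref{thm:lpn}}

Let $k$ be large. Let $m$ be the least integer with $mb\ge k$, where $b=m\lceil\log_2m\rceil$. Pad the secret with zeros and the examples with random bits, so that $\theta=(\theta_1,\dots,\theta_m)$ with $\theta_i\in\{0,1\}^b$.

\medskip\noindent
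\textbf{Step 1) The system.} Divide $[0,1]$ into $N=m2^b$ equal intervals. Index them by a \emph{label} $\iota\in\{1,\dots,m\}$ and a \emph{block} $a\in\{0,1\}^b$. The \emph{offset} $o\in[0,1]$ of an input is its relative position in its interval. For a uniform input, these three quantities are independent and uniform.

Fix smooth functions $\varphi_0,\varphi_1,\varphi_2$ with values in $[0,1]$, and a smooth $2$-periodic function $\chi$, such that:
\begin{itemize}[itemsep=0pt,topsep=2pt]
\item $\varphi_0$ is supported in $(0,1)$ and equals $1$ on $[1/4,3/4]$;
\item $\varphi_1$ is supported in $(1/4,3/4)$ and equals $1$ on $[1/3,2/3]$;
\item $\varphi_2$ is supported in $(-1/2,1/2)$ and equals $1$ on $[0,1/4]$;
\item $\chi=(-1)^i$ on $[i,i+1/4]$ for every integer $i$.
\end{itemize}
The map
\[
\Phi(u)=\big(\varphi_0(o)\,(\langle a,\theta_\iota\rangle\bmod2),\ \ \varphi_0(o)\,\iota,\ \ 1-\varphi_1(o)\big)
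\]
is smooth on $[0,1]$. Let $D=4m+1$, $\tau=c\,m^{-1}N^{-\lceil s\rceil}$ and $\mu=c\,(\tau D^{1-m})^{\lceil s\rceil}$. Writing $\tilde x=D^{m-1}x/\tau$, define
\[
f(x,u)=\frac xD+\tau\Phi(u),\qquad
h(x,u)=\mu\,\chi(\tilde x^{(1)})\ \varphi_2\Big(\tilde x^{(2)}-\sum_{i=1}^miD^{m-i}\Big)\,\varphi_2(\tilde x^{(3)}).
\]
This is a Hammerstein--Wiener system. It satisfies both assumptions when $c$ is small and $D\ge1/\rho$.

\medskip\noindent
\textbf{Step 2) Its output.} We have $\tilde x_t=\sum_{i=1}^tD^{m-i}\Phi(u_{t-i})$. In each coordinate, the terms with $i>m$ add up to a number between $0$ and $m/(D-1)=1/4$. Let $g_t$ be the product of the two $\varphi_2$ factors at time $t$. It depends only on labels and offsets, and not on $\theta$.

Suppose $g_t\ne0$. The third coordinate forces $\varphi_1(o)>0$, and hence $\varphi_0(o)=1$, for every $u_{t-i}$ with $i\le\min\{m,t\}$. The second coordinate and the uniqueness of base-$D$ expansions then show that $t\ge m$ and that $u_{t-i}$ has label $i$ for $i=1,\dots,m$. Two windows with this pattern of labels cannot overlap. Let $a^{(t)}\in\{0,1\}^{mb}$ be the concatenation of the blocks of $u_{t-1},\dots,u_{t-m}$. Since $D$ is odd,
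\[
y_t=\mu g_t(-1)^{\langle a^{(t)},\theta\rangle}+z_t .
\]
If $g_t=0$, then $y_t=z_t$.

Let $\mathcal G$ be the event that the previous $m$ inputs have this pattern of labels and have offsets in $[1/3,2/3]$. It has probability $(3m)^{-m}$, and it implies $g_t=1$.

\medskip\noindent
\textbf{Step 3) Simulating a trajectory.} Set $\eps=\mu(3m)^{-m/2}/\sqrt{100(mb+1)}$. Both $\log(1/\mu)$ and $\log(1/\eps)$ are of order $m\log m=O(\sqrt{k\log k})$.

Draw all labels and offsets, and compute every $g_t$. For each $t$ with $g_t\ne0$, take a fresh LPN example $(a,\tilde b)$ and set $a^{(t)}=a$. Draw all other blocks uniformly. The resulting inputs are i.i.d.\ uniform.

If $g_t=0$, output a standard Gaussian. Otherwise we turn the noisy sign into a Gaussian, in the spirit of \cite{mawu}. Let $\mu'=\mu g_t$ and $\varsigma=(-1)^{\langle a,\theta\rangle}$. The absolute value $R$ of a $\mathcal N(\varsigma\mu',1)$ variable has a law that does not depend on $\varsigma$. Given $R$, its sign has mean $\varsigma\tanh(\mu'R)$. So we draw $R$, and then a sign with conditional mean $2\tilde b\tanh(\mu'R)$. As $\E[\tilde b\mid a]=\varsigma/2$, this gives the correct law. It is possible whenever $R\le1/(2\mu)$, which fails with probability at most $e^{-c/\mu^2}$. A simulated trajectory of length $\poly(1/\eps)$ is therefore within $o(1)$ of a true one in total variation. If the learner reads its data to finite precision, we sample to that precision.

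\medskip\noindent
\textbf{Step 4) Recovering the secret.} Run the learner, and suppose that $\|\hat F-F\|_\cD\le\eps$. On $\mathcal G$ we have $F=\mu(-1)^{\langle a,\theta\rangle}$. So, conditionally on $\mathcal G$, the sign of $\hat F$ is wrong with probability at most
\[
(3m)^m\eps^2/\mu^2=\frac1{100(mb+1)} .
\]
Draw an input history conditioned on $\mathcal G$. Evaluate $\hat F$ on it, and on the $mb$ histories obtained by flipping one bit of $a$. All of these have the same law, so all the signs are correct with probability at least $0.99$. Comparing them gives every bit of $\theta$. The total time is $\poly(1/\eps)=2^{O(\sqrt{k\log k})}$. \qed

\begin{remark}[Worst-case inputs]\label{rem:sup}
In this construction, replace $\chi$ by $1$, and set the third coordinate of $\Phi$ to $1$ on every interval with $a\ne\theta_\iota$. The response now vanishes unless the previous $m$ blocks spell $\theta$, and it equals $\mu$ on some such histories. A model with uniform error at most $\mu/3$ therefore reveals $\theta$. Until the inputs spell $\theta$, the outputs are pure noise. So for a uniformly random $\theta$, any adaptive experiment of length $T$ succeeds with probability at most $(T+1)2^{-mb}$. Uniform accuracy $\eps=\mu/3$ thus requires $T\ge\exp\big(c\log^2(1/\eps)/\log\log(1/\eps)\big)$, whatever the running time.
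\end{remark}

\section{Standard Tools}\label{app:tools}

We use the following published results without proof.
\begin{itemize}[leftmargin=*,itemsep=2pt]
\item \textbf{Tchakaloff's theorem} \cite{bt}. Let a finite positive measure be concentrated on a bounded measurable subset of $\R^p$. Some positive measure on at most $\binom{m+p}{p}$ points of that subset has the same moments up to degree $m$.
\item \textbf{Trace bound and net theorem} \cite{behw}. If $g$ ranges over a vector space of functions of dimension $m$, the sets $\{g\le0\}$ have at most $(N+1)^m$ traces on $N$ points. Suppose a class of subsets of a finite probability space has at most $H$ traces on any $2M$ points, and let $\tau M\ge8$. With probability at least $1-2H2^{-\tau M/2}$, every set in the class that contains all of $M$ i.i.d.\ sample points has probability at least $1-\tau$.
\item \textbf{Chernoff's bound.} If $Y$ is a sum of independent indicators and $R\ge6\,\E Y$, then $\PP(Y\ge R)\le2^{-R}$.
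\item \textbf{Varshamov--Gilbert and Fano} \cite{tsybakov}. For $N\ge8$, there are at least $2^{N/8}$ vectors in $\{\pm1\}^N$ at pairwise Hamming distance at least $N/8$. If $H\ge2$ laws each have divergence at most $\Delta$ from a common law, then every test among them has average error probability at least $1-(\Delta+\log2)/\log H$.
\end{itemize}

\end{document}
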